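\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dat}{\mathcal{D}}
\newcommand{\Mod}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Privacy-Preserving Causal Inference\\ via Online Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private estimate of the average treatment effect $\tau$ can have the wrong sign. We determine how small the probability of this error can be when the covariates lie in the unit ball, the outcomes are bounded, and the propensity score is logistic with unknown coefficients of bounded norm. With $n$ records and inverse propensity scores at most $\Gamma$, the minimax probability under $\epsilon$-differential privacy has exponent $n\min\{\tau^2,\epsilon|\tau|\}/\Gamma$, up to universal constants, for effect sizes from order $n^{-1/2}\log^{3/2}n$ up to $1/2$. This is also the order of the best exponent when the propensity score is known. The result holds in every dimension, with no outcome model and no condition on how well any nuisance function can be estimated. The minimax absolute error is of order $n^{-1/2}+(n\epsilon)^{-1}$, except possibly for a factor $\log^{3/4}n$ when $\epsilon$ is within logarithmic factors of $n^{-1/2}$. Our estimator takes exponential time. A polynomial-time variant has the optimal rate for every fixed $\epsilon$.
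\end{abstract}

\section{INTRODUCTION}

Hospitals and statistical agencies hold records from which the effects of treatments and policies could be learned, and they owe confidentiality to the people in those records. Differential privacy (DP) \cite{DR14} meets this obligation by randomising what is published. The randomisation may, however, reverse the conclusion of a study.

Consider a drug that doctors tend to prescribe to their sickest patients. A raw comparison of outcomes can make it look harmful even if it helps. Inverse probability weighting (IPW) corrects the comparison using the \emph{propensity score}, the probability of treatment given the covariates. Since this score is fitted to the same confidential records, one patient can affect the weights of all the others. A private method has to hide this indirect influence as well as the patient's own outcome.

Lee, Gresele, Park and Muandet \cite{Lee19} do so by adding noise first to a fitted logistic propensity score and then to the IPW estimate of the average treatment effect (ATE). Their main theorem assumes that the non-private estimate $\hat\tau$ is positive and has the correct sign. It bounds the probability that the partially private estimate $\hat\tau_n$ and the fully private estimate both have the wrong sign by
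\begin{equation}\label{eq:old}
\frac12\exp\Big(-\frac{2(\hat\tau+g)^2}{\eta^2}\Big)\Big[1+\operatorname{erf}\Big(\frac{|\hat\tau_n|}{\sigma_n\sqrt2}\Big)\Big].
\end{equation}
Here $\hat\tau+g$ is the mean of $\hat\tau_n$, $\eta$ is a bound on $|\hat\tau_n|$, and $\sigma_n$ is the scale of the final noise. As $|\hat\tau+g|\le\eta$, the expression \eqref{eq:old} is at least $e^{-2}/2$ at every sample size.

We ask for the smallest probability of a wrong sign that any private method can guarantee, counting both sampling error and privacy noise. We find that not knowing the propensity score costs only a constant factor in the exponent, however many covariates there are.

\paragraph{Related Work.}
Several later methods retain a privately fitted propensity score. Ohnishi and Awan \cite{OA24} fit it by covariate balancing and prove asymptotic rate optimality with a fixed number of covariates. Stewardson, White and Groce \cite{SWG26} give pure-DP weighting and blocking estimators and evaluate their accuracy empirically. Guha and Reiter \cite{GR24} aggregate estimates across subsamples for binary outcomes. Lebeda et al.\ \cite{LEBJ25} avoid privatising the nuisance functions by averaging models fitted on different folds. Doubly robust private inference is also studied in \cite{Sch25,KV26}.

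Root-$n$ guarantees for weighting and doubly robust estimators usually rest on fixed-dimensional asymptotics or on a small product of nuisance estimation errors. Neither is available uniformly over our model. The outcome regression is an arbitrary bounded function, and the propensity score can be hard to learn too. For instance, if the covariate is uniform on $\sqrt n$ basis vectors, coefficients of size $n^{-1/4}$ have bounded norm but are no larger than their standard errors.

Our construction uses ideas from three areas. First, Kim et al.\ \cite{Kim22} showed that a predictor whose residuals are nearly orthogonal to a class of weights can replace weighting. Related non-private results include kernel balancing \cite{HMZ19} and debiased IPW with a sparse logistic score and arbitrary outcome regressions \cite{WS20}. Second, sequential forecasts can achieve such orthogonality over a ball of a kernel space \cite{Vovk07,PR25}; the update we use is an online form of the GLM-tron \cite{KKKS11}. Third, a statistic that is stable under deletion of records can be privatised by examining subsets of the data \cite{CD20,FDY22,LRSS25}; Lemma~\ref{lem:game} is a simple construction of this kind. The main new step is Theorem~\ref{thm:delete}, which proves the required stability for all deletions simultaneously and without reference to the dimension.

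\paragraph{Contributions.}
We replace \eqref{eq:old} by a finite-sample bound relative to the true ATE that decays exponentially in $n$ (Theorem~\ref{thm:main}). Our estimator satisfies pure DP. Its exponent is optimal jointly in the sample size, effect size, privacy loss and overlap (Corollary~\ref{cor:minimax}). We also give a dimension-free polynomial-time estimator with a weaker dependence on $\epsilon$ (Theorem~\ref{thm:fast}). In place of the assumption in \cite{Lee19} that the non-private estimate has the correct sign, we assume that the logistic model is correct. Unlike \cite{Lee19}, we release only the ATE and no propensity score function.

Section~\ref{sec:background} sets out the model. Section~\ref{sec:method} presents the estimator and the main theorem, Section~\ref{sec:opt} treats optimality and computation, and Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the appendices.

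\section{BACKGROUND}\label{sec:background}

We first fix the causal model and the privacy definition. Table~\ref{tab:notation} collects the recurring notation.

\begin{table}[t]
\centering
\caption{Main Notation}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\mu_t$, $\tau$ & Mean potential outcome $\E[Y_t]$ and ATE $\mu_1-\mu_0$\\
$B$, $R$ & Bound on the logistic coefficients, and $R=1+e^B$\\
$\Gamma$ & Bound on the inverse propensity scores\\
$\ell$ & $\log(8n)$\\
$p$ & Probability that a record is used for training\\
$\Lambda$ & Price of deleting a record, $\Gamma(2+60\sqrt{p\ell^3})$\\
$G_t(S)$ & Sum of imputed outcomes after deleting the records in $S$\\
$\hat\tau^\epsilon$ & Private ATE estimate\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Propensity Scores and Potential Outcomes}

A unit has covariates $X\in\mathbb R^d$, a treatment $T\in\{0,1\}$ and potential outcomes $Y_0,Y_1$, of which $Y=Y_T$ is observed. The dataset $\Dat=\{(\x_i,t_i,y_i)\}_{i=1}^n$ consists of independent copies of $(X,T,Y)$. Write $\pi_t(\x)=\Prob(T=t\mid X=\x)$, $\mu_t=\E[Y_t]$ and $\tau=\mu_1-\mu_0$.

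Fix public constants $B>0$, $R=1+e^B$ and $\Gamma\in[2,R]$. The model $\Mod$ consists of all distributions satisfying the following.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Boundedness:} $\|X\|_2\le1$ and $|Y_0|,|Y_1|\le1$.
\item[\textbf{(ii)}] \textbf{Ignorability:} $T$ is independent of $(Y_0,Y_1)$ given $X$.
\item[\textbf{(iii)}] \textbf{Logistic propensity score:} $\pi_1(\x)=(1+e^{-\w^\top\x})^{-1}$ for an unknown $\w$ with $\|\w\|_2\le B$.
\item[\textbf{(iv)}] \textbf{Overlap:} $\pi_0(X),\pi_1(X)\ge1/\Gamma$ almost surely.
\end{enumerate}
Condition (iv) is automatic for $\Gamma=R$. Other outcome bounds are handled by rescaling. The dimension $d\ge1$ is arbitrary.

\paragraph{A Kernel for the Weights.}
Our upper bounds use (iii) only through the following fact.

\begin{lemma}\label{lem:kernel}
There are a map $\phi$ from the unit ball into a Hilbert space and vectors $g_0,g_1$ in that space such that
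\[
\ip{\phi(\x)}{\phi(\x')}=\frac{1+e^{B\x^\top\x'}}{R},\qquad \|\phi(\x)\|\le1,\qquad
\frac1{\pi_t(\x)}=\ip{g_t}{\phi(\x)},\qquad \|g_t\|\le R.
\]
The map $\phi$ does not depend on $\w$.
\end{lemma}

\begin{proof}
Let $\chi(\x)=(B^{j/2}\x^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\ip{\chi(\x)}{\chi(\x')}=e^{B\x^\top\x'}$. Put $\phi(\x)=R^{-1/2}(1,\chi(\x))$ and $g_t=R^{1/2}(1,\chi((-1)^t\w/B))$. Then $\ip{g_t}{\phi(\x)}=1+e^{(-1)^t\w^\top\x}=1/\pi_t(\x)$. Also $\|\phi(\x)\|^2\le(1+e^B)/R=1$ and $\|g_t\|^2=R(1+e^{\|\w\|_2^2/B})\le R^2$.
\end{proof}

\subsection{Differential Privacy}

Two datasets of size $n$ are neighbours if they differ in one record. An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Prob(M(\Dat)\in E)\le e^\epsilon\Prob(M(\Dat')\in E)+\delta$ for all neighbours $\Dat,\Dat'$ and all measurable $E$. It is $\epsilon$-DP if $\delta=0$. The \emph{sensitivity} of a statistic is its largest change between neighbours.

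\paragraph{Mechanisms.}
We use two standard facts \cite{DR14}. Adding Laplace noise of scale $\Delta/\epsilon$ to a statistic of sensitivity at most $\Delta$ is $\epsilon$-DP. If $q(v)$ has sensitivity at most one for every $v$ in a bounded interval, then sampling from the density proportional to $e^{-\epsilon q(v)/2}$ on that interval is $\epsilon$-DP.

\section{PRIVACY-PRESERVING ONLINE IMPUTATION}\label{sec:method}

The estimator has two steps. We first impute both potential outcomes of each unit from the preceding records, in a way that is stable under deletions for data drawn from the model. We then convert the sum of imputations into a statistic with small sensitivity on every dataset. Throughout, $p\in(0,1]$ is a public tuning parameter and
\[
\ell=\log(8n),\qquad \Lambda=\Gamma\big(2+60\sqrt{p\ell^3}\big).
\]

\subsection{Deletion-Stable Imputation}

Fix an arm $t$. Write $a_i=\one(t_i=t)$, $n_t=\sum_ia_i$ and $\phi_i=\phi(\x_i)$, and let $\clip$ be the projection onto $[-1,1]$.

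\begin{definition}\label{def:run}
For a set $S\subseteq[n]$ of deleted records and a mask $\omega\in\{0,1\}^n$, set $\theta_1=0$ and
\begin{equation}\label{eq:run}
m_i=\clip(\ip{\theta_i}{\phi_i}),\qquad
\theta_{i+1}=\theta_i+\one(i\notin S)\,\omega_ia_i(y_i-m_i)\phi_i,\qquad i=1,\dots,n.
\end{equation}
The imputation sum is $G_t(S)=\E_\omega\sum_{i\notin S}m_i$, where $\E_\omega$ averages over independent $\omega_i\sim\mathrm{Bernoulli}(p)$ with the data held fixed.
\end{definition}

The recursion needs only the inner products in Lemma~\ref{lem:kernel}. The quantity $G_t(S)$ is a deterministic function of the records outside $S$.

\paragraph{Characterising $G_t$.}
Although \eqref{eq:run} fits no propensity score, $G_t$ is close to the augmented IPW sum \cite{RRZ94} formed with the \emph{true} weights $\gamma_i=1/\pi_t(\x_i)$. For the predictions in \eqref{eq:run}, define
\begin{equation}\label{eq:Q}
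\psi_i=m_i+\gamma_ia_i(y_i-m_i),\qquad Q(S)=\sum_{i=1}^n(\psi_i-\mu_t).
\end{equation}
Since $1\le\gamma_i\le\Gamma$ almost surely, we have $|\psi_i|\le2\Gamma-1$.

\begin{lemma}\label{lem:balance}
Almost surely, for every $S\subseteq[n]$,
\[
\big|G_t(S)-n\mu_t-\E_\omega Q(S)\big|\le R\sqrt{n_t/p}+2\Gamma|S|.
\]
\end{lemma}

\begin{proof}
Put $u_i=\ip{\theta_i}{\phi_i}$. Because $m_i=\clip(u_i)$ and $|y_i|\le1$, we have $(y_i-m_i)(u_i-m_i)\le0$. Each update therefore increases $\|\theta\|^2$ by at most
\[
2(y_i-m_i)u_i+(y_i-m_i)^2\le y_i^2-m_i^2\le1 .
\]
Hence $\|\theta_{n+1}\|^2\le\sum_i\omega_ia_i$ and $\E_\omega\|\theta_{n+1}\|\le\sqrt{pn_t}$. As $m_i$ does not depend on $\omega_i$, Lemma~\ref{lem:kernel} gives
\[
\E_\omega\ip{g_t}{\theta_{n+1}}=p\,\E_\omega\sum_{i\notin S}\gamma_ia_i(y_i-m_i).
\]
Consequently
\[
n\mu_t+\E_\omega Q(S)-G_t(S)=p^{-1}\E_\omega\ip{g_t}{\theta_{n+1}}+\E_\omega\sum_{i\in S}\psi_i .
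\]
The two terms on the right are at most $R\sqrt{n_t/p}$ and $2\Gamma|S|$ in absolute value.
\end{proof}

For fixed $S$, the sum $Q(S)$ has martingale increments, however poorly the $m_i$ predict. A union bound over sets of size $k$ gives fluctuations of order $\sqrt{nk\log n}$. Privacy requires control at $k\approx1/\epsilon$, so this argument yields an error of order $(n\epsilon)^{-1/2}$ at best. The next theorem replaces that product of $\sqrt n$ and $\sqrt k$ by a sum in which each deletion costs only $\Lambda$. It is proved in Appendix~\ref{app:delete}.

\begin{theorem}\label{thm:delete}
For every distribution in $\Mod$, arm $t$, sign $\sigma\in\{-1,1\}$ and $0<s\le4$,
\[
\Prob\Big(\max_{S\subseteq[n]}\big\{\sigma(G_t(S)-n\mu_t)-\Lambda|S|\big\}\ge R\sqrt{n_t/p}+ns\Big)
\le2\exp\Big(-\frac{ns^2}{32\Gamma}\Big).
\]
\end{theorem}

\subsection{Privacy-Preserving ATE}

Theorem~\ref{thm:delete} concerns typical data, whereas privacy must hold for all data. To pass from one to the other, we let two opposing players delete records, each paying $\Lambda$ per record:
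\begin{equation}\label{eq:game}
V_t=\min_{A\subseteq[n]}\ \max_{A'\subseteq[n]}\ \big\{G_t(A\cup A')+\Lambda|A|-\Lambda|A'|\big\}.
\end{equation}

\begin{lemma}\label{lem:game}
The sensitivity of $V_t$ is at most $2\Lambda$. Moreover, for every $v\in\mathbb R$ and $\sigma\in\{-1,1\}$,
\[
\sigma(V_t-v)\le\max_{S\subseteq[n]}\big\{\sigma(G_t(S)-v)-\Lambda|S|\big\}.
\]
\end{lemma}

\begin{proof}
Let $V_t^{(j)}$ be the value of \eqref{eq:game} with $G_t(A\cup A'\cup\{j\})$ in place of $G_t(A\cup A')$. It does not depend on record $j$. In \eqref{eq:game}, the minimiser can add $j$ to any choice of $A$ at a cost of at most $\Lambda$, so $V_t\le V_t^{(j)}+\Lambda$. The maximiser can do the same, so $V_t\ge V_t^{(j)}-\Lambda$. This proves the sensitivity bound. For the second claim, take $A=\emptyset$ when $\sigma=1$ and $A'=\emptyset$ when $\sigma=-1$.
\end{proof}

\begin{algorithm}[t]
\caption{Private online imputation}\label{alg:main}
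\begin{algorithmic}[1]
\REQUIRE Data $\Dat$, privacy loss $\epsilon$, bounds $B$ and $\Gamma$, training probability $p$.
\STATE Compute $G_t(S)$ from Definition~\ref{def:run} for $t\in\{0,1\}$ and all $S\subseteq[n]$.
\STATE Compute $V_0$ and $V_1$ from \eqref{eq:game}.
\STATE Draw $L$ from the centred Laplace distribution with scale $4\Lambda/(n\epsilon)$.
\ENSURE $\hat\tau^\epsilon$, the projection of $(V_1-V_0)/n+L$ onto $[-2,2]$.
\end{algorithmic}
\end{algorithm}

\paragraph{Characterising $\hat\tau^\epsilon$.}
Algorithm~\ref{alg:main} gives the complete procedure. Our main result bounds its error relative to the population ATE.

\begin{theorem}\label{thm:main}
For all $n,d\ge1$, $\epsilon>0$ and $p\in(0,1]$, Algorithm~\ref{alg:main} is $\epsilon$-DP. For every distribution in $\Mod$, sign $\sigma\in\{-1,1\}$ and $s>0$,
\begin{equation}\label{eq:tail}
\Prob\Big(\sigma(\hat\tau^\epsilon-\tau)\ge R\sqrt{\frac{2}{np}}+s\Big)
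\le4\exp\Big(-\frac{ns^2}{288\,\Gamma}\Big)+\frac12\exp\Big(-\frac{n\epsilon s}{12\Lambda}\Big).
\end{equation}
In particular, with $p=\ell^{-3}$, whenever $|\tau|\ge3R\ell^{3/2}/\sqrt n$,
\begin{equation}\label{eq:sign}
\Prob\big(\operatorname{sign}(\hat\tau^\epsilon)\ne\operatorname{sign}(\tau)\big)
\le5\exp\Big(-\frac{n\min\{\tau^2,\epsilon|\tau|\}}{1500\,\Gamma}\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:game}, $(V_1-V_0)/n$ has sensitivity at most $4\Lambda/n$. This gives privacy whether or not the model holds.

Since $|\hat\tau^\epsilon-\tau|\le4$, we may assume $s\le4$. Since $\tau\in[-2,2]$, it suffices to prove \eqref{eq:tail} before the final projection. Apply Lemma~\ref{lem:game} and Theorem~\ref{thm:delete} with $s/3$, using the sign $\sigma$ for $t=1$ and $-\sigma$ for $t=0$. Outside an event of probability at most $4e^{-ns^2/(288\Gamma)}$,
\[
\sigma(V_1-V_0-n\tau)<\frac{R(\sqrt{n_1}+\sqrt{n_0})}{\sqrt p}+\frac{2ns}3\le R\sqrt{\frac{2n}p}+\frac{2ns}3 .
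\]
Also $\Prob(\sigma L\ge s/3)=\frac12e^{-n\epsilon s/(12\Lambda)}$. This proves \eqref{eq:tail}.

If $p=\ell^{-3}$, then $\Lambda=62\Gamma$, and the condition on $\tau$ implies $R\sqrt{2/(np)}\le|\tau|/2$. Taking $\sigma=-\operatorname{sign}(\tau)$ and $s=|\tau|/2$ in \eqref{eq:tail} bounds the probability in \eqref{eq:sign} by $4e^{-n\tau^2/(1152\Gamma)}+\frac12e^{-n\epsilon|\tau|/(1488\Gamma)}$.
\end{proof}

The choice $p=\ell^{-3}$ does not depend on $\tau$, so one estimator achieves \eqref{eq:sign} over the whole range of effects. For a given $\Gamma$, the bound $B$ affects only the smallest effect covered.

\paragraph{Remark.}
The same proof covers three extensions. First, (iii) can be replaced by the assumption that $1/\pi_0$ and $1/\pi_1$ have norm at most $R$ in the Hilbert space of any known kernel whose diagonal is at most one. Second, by Lemma~\ref{lem:game}, adversarially replacing $k$ records adds at most $4\Lambda k/n$ to the error in \eqref{eq:tail}. Third, the effects on the treated and on the controls have the signs of $\E[Y]-\mu_0$ and $\mu_1-\E[Y]$, respectively. Theorem~\ref{thm:main} holds for these two differences on replacing $V_1$, respectively $V_0$, by $\sum_iy_i$ and applying Hoeffding's inequality to that sum.

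\section{OPTIMALITY AND COMPUTATION}\label{sec:opt}

\paragraph{Lower Bound.}
The following two-point bound uses the standard coupling method for private testing; see \cite{ASZ21}. Its two distributions share a propensity score, so it also applies to methods that are given the true score. It and the corollary are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $0<s\le1/2$ there are $P_+,P_-\in\Mod$, with the same propensity score and with ATEs $s$ and $-s$, such that every $(\epsilon,\delta)$-DP estimator $M$ satisfies
\[
\Prob_+(M\le0)+\Prob_-(M\ge0)\ge\max\Big\{\frac12e^{-4ns^2/\Gamma},\ e^{-n\epsilon s/\Gamma}-\frac{ns\delta}{\Gamma}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let the infima below range over all $\epsilon$-DP estimators.
\begin{enumerate}
\item[(a)] If $3R\ell^{3/2}/\sqrt n\le s\le1/2$ and $I=n\min\{s^2,\epsilon s\}/\Gamma$, then
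\[
\tfrac14e^{-4I}\le\inf_M\ \sup_{P\in\Mod:\,|\tau|\ge s}\Prob\big(\operatorname{sign}(M)\ne\operatorname{sign}(\tau)\big)\le5e^{-I/1500}.
\]
\item[(b)] For universal constants $c,C>0$ and all $n,d,\epsilon$,
\[
c\min\Big\{1,\sqrt{\frac\Gamma n}+\frac{\Gamma}{n\epsilon}\Big\}
\le\inf_M\sup_{P\in\Mod}\E|M-\tau|
\le CR\Big(\frac1{\sqrt n}+\frac1{n\epsilon}+\frac{\ell^{3/4}}{n^{3/4}\epsilon^{1/2}}\Big).
\]
\end{enumerate}
\end{corollary}

The last term in (b) is $\ell^{3/4}$ times the geometric mean of the other two. It is dominated by one of them unless $\ell^{-3/2}<\epsilon\sqrt n<\ell^{3/2}$. Thus, for fixed $B$, the minimax error outside this window is of order $\min\{1,n^{-1/2}+(n\epsilon)^{-1}\}$, uniformly in $d$. Inside the window our bounds differ by a factor of order at most $\ell^{3/4}$.

\paragraph{A Polynomial-Time Estimator.}
Evaluating Algorithm~\ref{alg:main} directly takes $2^{O(n)}$ operations once the kernel matrix is known. A single pass of \eqref{eq:run} takes only $O(n^2)$. Combining single passes by subsample-and-aggregate \cite{NRS07}, at all block sizes at once, gives the following result. Appendix~\ref{app:fast} contains the construction and proof.

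\begin{theorem}\label{thm:fast}
For $0<\epsilon\le1$ there is an $\epsilon$-DP estimator $\check\tau^\epsilon$, computable with a number of real operations polynomial in $n$ and $d$, such that for every distribution in $\Mod$ and every $s>0$,
\[
\Prob(|\check\tau^\epsilon-\tau|\ge s)\le57\exp(-c\,n\epsilon s^2/R^2),
\]
where $c>0$ is universal.
\end{theorem}

For fixed $\epsilon$ and $B$, this gives error $O(n^{-1/2})$ and a sign-error exponent of order $n\tau^2$ in every dimension. Both orders are optimal by Theorem~\ref{thm:lower}.

\section{CONCLUSION}\label{sec:conclusion}

Under a logistic propensity model with bounded coefficient norm, we determined the best exponent for the probability of a wrong private causal conclusion, up to universal constants. Neither the number of covariates nor the complexity of the outcome regression affects its order. Reaching it does not require accurate estimates of the nuisance functions.

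Our results are theoretical, and the constants have not been tuned for practice. We do not know whether the guarantee of Theorem~\ref{thm:main} can be achieved in polynomial time as $\epsilon\to0$. Nor do we know whether any logarithmic loss is necessary when $\epsilon$ is close to $n^{-1/2}$.

\appendix

\section{Proof of Theorem \ref{thm:delete}}\label{app:delete}

We represent a deletion as an additive perturbation of the recursion, and round the perturbation randomly to coarser and coarser grids. This is a chaining form of Maurey's empirical method \cite{Pisier81}. Coarse grids have few points, and the recursion damps the errors caused by rounding.

Fix the arm $t$ and the sign $\sigma$. A \emph{program} is a pair $h=(S,\z)$ with $S\subseteq[n]$ and $\z\in\mathbb R^n$. Its predictions are defined by $\theta_1=0$ and
\[
m_i(h)=\clip(\ip{\theta_i}{\phi_i}),\qquad
\theta_{i+1}=\theta_i+\big\{\one(i\notin S)\,\omega_ia_i(y_i-m_i(h))+z_i\big\}\phi_i .
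\]
Define $\psi_i(h)$ and $Q(h)$ by \eqref{eq:Q}, so that $Q(S)=Q((S,0))$. For two programs, put
\[
\rho(h,h')=\sum_{i=1}^n\omega_ia_i\big(m_i(h)-m_i(h')\big)^2 .
\]
An expectation without a subscript is over both the data and an independent mask $\omega$.

\paragraph{Damping of Rounding Errors.}
The first lemma rests on the co-coercivity calculation familiar from stability analyses of gradient descent \cite{HRS16}.

\begin{lemma}\label{lem:damp}
Fix the data, $\omega$ and $\z\in\mathbb R^n$. If $\zeta\in\mathbb R^n$ has independent, bounded, centred coordinates, then
\[
\E_\zeta\,\rho\big((\emptyset,\z),(\emptyset,\z+\zeta)\big)\le\sum_{i=1}^n\E_\zeta\zeta_i^2 .
\]
\end{lemma}

\begin{proof}
Let $v_i$ and $\Delta_i$ be the state and prediction of the second program minus those of the first. Then $v_1=0$ and $v_{i+1}=v_i-\omega_ia_i\Delta_i\phi_i+\zeta_i\phi_i$. Since $\clip$ is nondecreasing and $1$-Lipschitz, $\Delta_i\ip{v_i}{\phi_i}\ge\Delta_i^2$. Together with $\|\phi_i\|\le1$, this gives
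\[
\|v_i-\omega_ia_i\Delta_i\phi_i\|^2\le\|v_i\|^2-\omega_ia_i\Delta_i^2 .
\]
The variable $\zeta_i$ is centred and independent of $(v_i,\Delta_i)$. Therefore
\[
\E_\zeta\|v_{i+1}\|^2\le\E_\zeta\|v_i\|^2-\omega_ia_i\E_\zeta\Delta_i^2+\E_\zeta\zeta_i^2 .
\]
Summing over $i$ proves the claim.
\end{proof}

\paragraph{Exponential Inequalities for Fixed Programs.}
The quantity $\rho$ involves only the records with $\omega_ia_i=1$. The second inequality below shows that it nevertheless controls the difference of the full sums.

\begin{lemma}\label{lem:mgf}
For deterministic programs $h,h'$,
\begin{align}
\E\exp\big\{\sigma\lambda Q(h)-4\Gamma n\lambda^2\big\}&\le1
&&\text{if }0<\lambda\le\frac1{2\Gamma},\label{eq:mgf1}\\
\E\exp\Big\{\sigma\lambda\big(Q(h)-Q(h')\big)-\frac{4\Gamma^2\lambda^2}{p}\rho(h,h')\Big\}&\le1
&&\text{if }0<\lambda\le\frac{\sqrt p}{6\Gamma}.\label{eq:mgf2}
\end{align}
\end{lemma}

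\begin{proof}
Let $\mathcal F_i$ be generated by the first $i$ records and $\omega_1,\dots,\omega_i$. Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and $\x_i$. The predictions at time $i$ are $\mathcal G_i$-measurable. Denote by $Y_{t,i}$ the potential outcome of unit $i$. By ignorability, $\E[\psi_i(h)\mid\mathcal G_i]=\E[Y_{t,i}\mid\x_i]$ and
\[
\E[\psi_i(h)^2\mid\mathcal G_i]=\E\big[Y_{t,i}^2+(\gamma_i-1)(Y_{t,i}-m_i(h))^2\mid\mathcal G_i\big]\le4\Gamma .
\]
Thus, given $\mathcal F_{i-1}$, the variable $\psi_i(h)-\mu_t$ has mean zero, variance at most $4\Gamma$ and absolute value at most $2\Gamma$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ and iterated conditioning give \eqref{eq:mgf1}.

For \eqref{eq:mgf2}, put
\[
\Delta_i=m_i(h)-m_i(h'),\qquad \xi_i=1-\gamma_ia_i,\qquad q_i=4\Gamma^2\lambda^2\Delta_i^2/p .
\]
The exponent in \eqref{eq:mgf2} equals $\sum_i(\sigma\lambda\Delta_i\xi_i-q_i\omega_ia_i)$. Given $\mathcal G_i$, the variable $\xi_i$ is centred, has variance $\gamma_i-1\le\Gamma$, and satisfies $|\xi_i|\le\Gamma$. Also, $\omega_ia_i$ is conditionally Bernoulli with mean $p/\gamma_i\ge p/\Gamma$. Since $|\Delta_i|\le2$, the condition on $\lambda$ implies $|2\lambda\Delta_i\xi_i|\le1$ and $2q_i\le1$. Using also $1-e^{-u}\ge u/2$ on $[0,1]$, we obtain
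\begin{align*}
\E[e^{2\sigma\lambda\Delta_i\xi_i}\mid\mathcal G_i]&\le e^{4\Gamma\lambda^2\Delta_i^2}=e^{pq_i/\Gamma},\\
\E[e^{-2q_i\omega_ia_i}\mid\mathcal G_i]&=1-\frac p{\gamma_i}(1-e^{-2q_i})\le e^{-pq_i/\Gamma}.
\end{align*}
By Cauchy--Schwarz, $\E[e^{\sigma\lambda\Delta_i\xi_i-q_i\omega_ia_i}\mid\mathcal G_i]\le1$. Iterated conditioning completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delete}]
If $s<4/\sqrt n$, the claimed bound exceeds one. Assume therefore that $4/\sqrt n\le s\le4$.

\emph{Step 1: grids.}
The programs of level $0$ are the pairs $h=(S,0)$, with size $r_0(h)=|S|$. The children of such a program are the pairs $(\emptyset,\z')$ with $\z'\in\{-2,0,2\}^n$ supported on $S$.

For $j\ge1$, the programs of level $j$ are the pairs $h=(\emptyset,\z)$ with $\z\in2^j\mathbb Z^n$, with size $r_j(h)=2^{-j}\|\z\|_1$. A child is obtained by adding $2^j$ or $-2^j$ to each coordinate that is an odd multiple of $2^j$. In both cases a child has the next level.

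A \emph{link} of level $j$ is a pair $(h,h')$ consisting of a level-$j$ program and one of its children. An integer vector with $\ell_1$-norm $r$ is a sum of $r$ signed basis vectors. Hence each level has at most $(2n)^r$ programs of size $r$. The number of links whose parent has size $r$ is at most $n^r3^r$ at level $0$ and at most $(2n)^r2^r$ at the other levels. Since $e^\ell=8n$, summing $e^{-\ell r_j(h)}$ over either the programs or the links of level $j$ gives at most
\begin{equation}\label{eq:count}
\sum_{r\ge0}(4n)^r(8n)^{-r}=2 .
\end{equation}

\emph{Step 2: one random variable controlling all links.}
Define $\lambda$ and $\lambda_0,\lambda_1,\dots$ by
\[
\lambda=\frac{s}{8\Gamma},\qquad \frac1{\lambda_j}=\frac{6\Gamma}{\sqrt p}\Big(1+\frac{2^j}{\sqrt\ell}\Big).
\]
Then $\lambda$ is admissible in \eqref{eq:mgf1} and each $\lambda_j$ is admissible in \eqref{eq:mgf2}. Let $J\ge0$ be the largest integer with $\sum_{0\le j<J}1/\lambda_j\le1/\lambda$. If $J\ge1$, then
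\[
3\Gamma\,2^J/\sqrt\ell\le1/\lambda_{J-1}\le1/\lambda\le2\Gamma\sqrt n ,
\]
so $4^J\le n\ell=\ell e^\ell/8\le4^\ell$. Thus $J\le\ell$ in all cases. Put
\begin{align*}
Z_*&=\log\sum_{h\text{ of level }J}\exp\big\{\sigma\lambda Q(h)-4\Gamma n\lambda^2-\ell r_J(h)\big\},\\
Z_j&=\log\sum_{\text{links }(h,h')\text{ of level }j}\exp\Big\{\sigma\lambda_j\big(Q(h)-Q(h')\big)-\frac{4\Gamma^2\lambda_j^2}p\rho(h,h')-\ell r_j(h)\Big\},\\
W&=4\Gamma n\lambda+\frac{Z_*}{\lambda}+\sum_{j<J}\frac{Z_j}{\lambda_j}.
\end{align*}
These variables are bounded, because $Q$ and $\rho$ are bounded uniformly over programs. Lemma~\ref{lem:mgf} and \eqref{eq:count} give $\E e^{Z_*}\le2$ and $\E e^{Z_j}\le2$. In $\lambda W/2$, the coefficients of $Z_*$ and the $Z_j$ are positive and sum to at most one. Convexity of the exponential therefore gives $\E e^{\lambda W/2}\le2e^{2\Gamma n\lambda^2}$. By Jensen's inequality for $\E_\omega$ and Markov's inequality,
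\begin{equation}\label{eq:W}
\Prob(\E_\omega W\ge ns)\le2\exp\Big(2\Gamma n\lambda^2-\frac{\lambda ns}2\Big)=2\exp\Big(-\frac{ns^2}{32\Gamma}\Big).
\end{equation}

A sum of positive terms dominates each of its terms. So for every realisation of the data and mask, every program $h$ of level $J$ satisfies
\begin{equation}\label{eq:top}
\sigma Q(h)\le4\Gamma n\lambda+\frac{Z_*+\ell r_J(h)}{\lambda},
\end{equation}
and every link $(h,h')$ of level $j<J$ satisfies
\begin{equation}\label{eq:link}
\sigma\big(Q(h)-Q(h')\big)\le\frac{4\Gamma^2\lambda_j}{p}\rho(h,h')+\frac{Z_j+\ell r_j(h)}{\lambda_j}.
\end{equation}
In particular, \eqref{eq:top} and \eqref{eq:link} apply to programs chosen after seeing the data and mask.

\emph{Step 3: rounding a deletion.}
Fix the data, $\omega$ and $S$. Let $S'=\{i\in S:\omega_i=1\}$, $k=|S'|$ and $h_0=(S',0)$. The programs $h_0$ and $(S,0)$ have the same predictions. Define
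\[
z^0_i=-\one(i\in S')\,a_i\big(y_i-m_i(h_0)\big)\in[-2,2].
\]
By induction on $i$, the program $(\emptyset,\z^0)$ has the same states and predictions as $h_0$, since $z_i^0$ cancels the update at each $i\in S'$.

Independently for each $i$, let $z_i^1=2\operatorname{sign}(z_i^0)$ with probability $|z_i^0|/2$, and let $z_i^1=0$ otherwise. For $j\ge1$, obtain $\z^{j+1}$ from $\z^j$ by adding an independent fair sign times $2^j$ to each coordinate that is an odd multiple of $2^j$. Put $h_j=(\emptyset,\z^j)$ for $j\ge1$. Then $(h_j,h_{j+1})$ is a link of level $j$ for every $j\ge0$. Write $\E_{\rm rd}$ for expectation over these roundings only.

Each rounding is unbiased and never moves a coordinate across zero. Hence $\E_{\rm rd}\|\z^j\|_1=\|\z^0\|_1\le2k$, and
\begin{equation}\label{eq:size}
\E_{\rm rd}\,r_j(h_j)\le2^{1-j}k\qquad(j\ge0).
\end{equation}
The first rounding has total variance $\sum_i|z_i^0|(2-|z_i^0|)\le k=r_0(h_0)$. For $j\ge1$, given $\z^j$, the next rounding has total variance at most $4^jr_j(h_j)$. Applying Lemma~\ref{lem:damp} conditionally on $\z^j$ gives
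\begin{equation}\label{eq:var}
\E_{\rm rd}\,\rho(h_j,h_{j+1})\le4^j\,\E_{\rm rd}\,r_j(h_j)\le2^{j+1}k\qquad(j\ge0).
\end{equation}

\emph{Step 4: summing along the chain.}
Write $Q(h_0)=Q(h_J)+\sum_{j<J}(Q(h_j)-Q(h_{j+1}))$. Apply \eqref{eq:top} and \eqref{eq:link}, take $\E_{\rm rd}$, and use \eqref{eq:size} and \eqref{eq:var}. This yields
\begin{equation}\label{eq:chain}
\sigma Q(S)\le W+k\bigg[\frac{2^{1-J}\ell}{\lambda}+\sum_{j<J}\Big(\frac{2^{j+3}\Gamma^2\lambda_j}{p}+\frac{2^{1-j}\ell}{\lambda_j}\Big)\bigg].
\end{equation}
By the definition of $\lambda_j$,
\[
\frac{2^{j+3}\Gamma^2\lambda_j}{p}\le\frac{\Gamma}{\sqrt p}\cdot\frac43\sqrt\ell,
\qquad
\frac{2^{1-j}\ell}{\lambda_j}=\frac{\Gamma}{\sqrt p}\big(12\cdot2^{-j}\ell+12\sqrt\ell\big).
\]
By maximality of $J$, we have $1/\lambda<\sum_{j\le J}1/\lambda_j\le6\Gamma p^{-1/2}(J+1+2^{J+1}/\sqrt\ell)$. Since $J+1\le2^J$, it follows that
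\[
\frac{2^{1-J}\ell}{\lambda}\le\frac\Gamma{\sqrt p}\big(12\ell+24\sqrt\ell\big).
\]
Using $J\le\ell$ and $\ell\ge2$, the bracket in \eqref{eq:chain} is therefore at most
\[
\frac\Gamma{\sqrt p}\Big(36\ell+24\sqrt\ell+\frac{40}3J\sqrt\ell\Big)\le\frac{60\,\Gamma\ell^{3/2}}{\sqrt p}.
\]

\emph{Step 5: averaging over the mask.}
The variable $W$ does not depend on $S$, and $\E_\omega k=p|S|$. Thus, for all $S$ simultaneously,
\[
\sigma\,\E_\omega Q(S)\le\E_\omega W+60\,\Gamma\sqrt{p\ell^3}\,|S| .
\]
Lemma~\ref{lem:balance} and the definition of $\Lambda$ now give
\[
\max_S\big\{\sigma(G_t(S)-n\mu_t)-\Lambda|S|\big\}\le R\sqrt{n_t/p}+\E_\omega W .
\]
The theorem follows from \eqref{eq:W}.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $X$ equal the first basis vector $\mathbf e_1$, and let $\w=-\log(\Gamma-1)\mathbf e_1$. Then $\|\w\|_2\le B$ and $\pi_1(X)=1/\Gamma\le1/2$. Set $Y_0=0$. Under $P_\pm$, let $Y_1\in\{-1,1\}$ be independent of $T$ with mean $\pm s$. Both distributions lie in $\Mod$. The laws of one observed record satisfy
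\[
\mathrm{TV}=\frac s\Gamma,\qquad \mathrm{KL}=\frac s\Gamma\log\frac{1+s}{1-s}\le\frac{4s^2}\Gamma .
\]
The Bretagnolle--Huber inequality \cite[Chapter~2]{Tsy09} states that the two error probabilities of any test between laws $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$. Applied to the $n$-fold products, it gives the first bound.

For the second, couple samples $\Dat_+$ and $\Dat_-$ from the two laws so that the number $H$ of differing records has mean $ns/\Gamma$. Condition on both samples. Applying the definition of DP along $H$ replacements gives
\[
\Prob(M(\Dat_+)\le0)\ge e^{-\epsilon H}\Prob(M(\Dat_-)\le0)-H\delta .
\]
Adding $\Prob(M(\Dat_-)\ge0)$ shows that the two conditional error probabilities sum to at least $e^{-\epsilon H}-H\delta$. Taking expectations and using Jensen's inequality gives the second bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
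Part (a) follows from \eqref{eq:sign} and Theorem~\ref{thm:lower} with $\delta=0$.

For the lower bound in (b), a wrong sign under $P_\pm$ entails an error of at least $s$. Use the first bound of Theorem~\ref{thm:lower} with $s=\min\{1/2,\sqrt{\Gamma/n}\}$ and the second with $s=\min\{1/2,\Gamma/(n\epsilon)\}$. In each case the sum of the error probabilities is at least a universal constant.

For the upper bound, integrating \eqref{eq:tail} for both signs gives
\[
\E|\hat\tau^\epsilon-\tau|\le C\Big(\frac R{\sqrt{np}}+\sqrt{\frac\Gamma n}+\frac{\Gamma}{n\epsilon}+\frac{\Gamma\sqrt{p\ell^3}}{n\epsilon}\Big).
\]
Take $p=\min\{1,\epsilon\sqrt n/\ell^{3/2}\}$. Then
\[
\frac1{\sqrt{np}}\le\frac1{\sqrt n}+\frac{\ell^{3/4}}{n^{3/4}\epsilon^{1/2}},
\qquad
\frac{\sqrt{p\ell^3}}{n\epsilon}\le\frac{\ell^{3/4}}{n^{3/4}\epsilon^{1/2}} .
\]
The claim follows from $\sqrt\Gamma\le\Gamma\le R$.
\end{proof}

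\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}

\begin{proof}
\emph{Construction.}
For each $K\in[n]$, form $K$ disjoint blocks of $b=\lfloor n/K\rfloor$ consecutive records. On each block, compute $\tilde\tau=(G_1(\emptyset)-G_0(\emptyset))/b$ with $p=1$. This takes one pass of \eqref{eq:run} per arm. Put $\nu=48R/\sqrt n$. Let $N_K(v)$ count the blocks at scale $K$ with $|\tilde\tau-v|>2\nu\sqrt K$, and define
\[
q(v)=\max_{K\in[n]}\big(N_K(v)-K/2\big)_+ .
\]
Sample $\check\tau^\epsilon$ from the density on $[-2,2]$ proportional to $e^{-\epsilon q(v)/2}$.

A record belongs to at most one block at each scale. Hence $q(v)$ has sensitivity at most one, and the estimator is $\epsilon$-DP. The function $q$ is piecewise constant with $O(n^2)$ breakpoints, so the computation and sampling take polynomially many real operations.

\emph{Accuracy of the blocks.}
The proof of Lemma~\ref{lem:mgf} shows that $\E Q(\emptyset)^2\le4\Gamma b$ for each arm on a block of size $b$. By Lemma~\ref{lem:balance}, $\sqrt\Gamma\le R/\sqrt2$ and $b\ge n/(2K)$,
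\[
\E|\tilde\tau-\tau|\le\frac{\sqrt2R+4\sqrt\Gamma}{\sqrt b}\le6R\sqrt{K/n}.
\]
Call a block \emph{bad} if $|\tilde\tau-\tau|>\nu\sqrt K$. At a fixed scale the blocks are independent, and each is bad with probability at most $1/8$ by Markov's inequality.

Suppose that $12\nu/\sqrt\epsilon\le s\le4$. Let $K_0=\lfloor s^2/(72\nu^2)\rfloor$, so that $K_0\ge s^2/(144\nu^2)$. Let $E$ be the event that at most $K/4$ blocks are bad at every scale $K\ge K_0$. Hoeffding's inequality gives
\[
\Prob(E^c)\le\sum_{K\ge K_0}e^{-K/32}\le33\exp\Big(-\frac{s^2}{4608\nu^2}\Big).
\]

\emph{Accuracy of the output.}
Assume that $E$ holds. If $|v-\tau|\le s/12\le\nu\sqrt{K_0}$, then only bad blocks contribute to $N_K(v)$ for $K\ge K_0$. Thus $q(v)\le K_0/2\le s^2/(144\nu^2)$. Such points $v$ fill a subinterval of $[-2,2]$ of length at least $s/12$.

Now let $v\in[-2,2]$ satisfy $u=|v-\tau|\ge s$, and take $K=\lfloor u^2/(16\nu^2)\rfloor$. Since $12\nu\le u\le4$, we have $K_0\le u^2/(18\nu^2)\le K\le n$. Since $u\ge4\nu\sqrt K$, every block at scale $K$ that is not bad contributes to $N_K(v)$. Therefore $q(v)\ge K/4\ge u^2/(72\nu^2)$.

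It follows that the output density at such a point $v$ is at most $(12/s)e^{-\epsilon u^2/(288\nu^2)}$. Hence
\[
\Prob(|\check\tau^\epsilon-\tau|\ge s\mid E)\le\frac{24}s\int_s^\infty e^{-\epsilon u^2/(288\nu^2)}\,du
\le24\cdot\frac{144\nu^2}{\epsilon s^2}\,e^{-\epsilon s^2/(288\nu^2)}
\le24e^{-\epsilon s^2/(288\nu^2)} .
\]
Adding $\Prob(E^c)$ and using $\epsilon\le1$ gives
\[
\Prob(|\check\tau^\epsilon-\tau|\ge s)\le57\exp\Big(-\frac{\epsilon s^2}{4608\nu^2}\Big).
\]
For $s<12\nu/\sqrt\epsilon$ the right side exceeds one, and for $s>4$ the left side is zero. Substituting $\nu=48R/\sqrt n$ completes the proof.
\end{proof}

\end{document}
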